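# SEPARATION OF PARAUNITARY CONVOLUTIVE MIXTURES: A SHARP DOUBLY EXPONENTIAL BOUND ON THE WORST-CASE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider real, square, noise-free paraunitary mixtures of white sources. The source cumulants up to order eight decay like $e^{-d/\tau}$ in the lag $d$, and each source has a filtered version with kurtosis bounded away from zero. Kurtosis maximization then extracts a filtered source from a number of samples polynomial in $\tau$. We show that finding the filters which recover the contributions of the sources is, in the worst case, doubly exponentially harder. With $\exp(e^{\alpha\tau})$ samples and a mild decay condition on the channel, the error can tend to zero as $\tau\to\infty$ if $\alpha>\pi^2/2$, and cannot if $\alpha<\pi^2/2$. For the recovery of one contribution we find the exact limit of the minimax risk, and a thresholded deflation step attains it. We also find the threshold and the limit for exponentially decaying channels.

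## 1. INTRODUCTION

In a convolutive mixture, $M$ independent sources $s(n)=(s_1(n),\dots,s_M(n))^T$ are observed through an unknown filter:
$$y(n)=\sum_{k\in\mathbb Z}H_k\,s(n-k)=[H]s(n).$$
Let $h_l$ be column $l$ of $H$. Separating the mixture means recovering the contribution $[h_l]s_l$ of each source to the sensors.

The deflation approach [2, 3] was developed for linear processes, that is, filtered i.i.d. sequences. It first extracts a filtered version of one source, and then subtracts its contribution by least squares. Simon, Loubaton, Vignat, Jutten and d'Urso [1] removed the linearity assumption. They showed that a maximizer of a contrast still extracts a filtered source, and that the squared kurtosis has no spurious local maximum. Further contrasts and algorithms for such sources are given in [4, 5]. These guarantees concern exact statistics, and [6] notes that the subtraction is imperfect in practice. For instantaneous mixtures there are polynomial sample bounds [7] and, in the overcomplete case, exponentially close pairs of distinct models [8]. We know of no published determination of the sample size needed in the setting of [1] as a function of the source memory.

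The subtraction has to undo the scalar filter that the extraction leaves on the source. For a white linear process this filter is all-pass. For other sources it can be extremely small on most of the band. Our purpose is to show that no method avoids the resulting cost, and to compute that cost for the class of Definition 1. In this class, extraction needs polynomially many samples, and so does the first deflation step for linear processes. Separation in general needs doubly exponentially many.

The constant in our bound comes from the rate $e^{-\pi x/2}$ at which analytic continuation loses digits along a strip, for which we refer to Trefethen [9]. We also use the rotation invariance behind the non-identifiability of Gaussian sources [10] and Assouad's method [11]. Lemma 1 is a quantitative form of a concentration-compactness argument [12]. The tail inequality in Lemma 4 is modelled on decay estimates for solitons [13].

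Section 2 defines the class and states the main result. Section 3 proves the lower bound. Section 4 studies extraction, and section 5 gives the matching upper bounds. Section 6 contains a numerical example.

## 2. MIXTURES AND RISKS: DEFINITIONS AND MAIN RESULT

We identify a filter $f$ with its response $f(\omega)=\sum_n f_ne^{-in\omega}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mu$ for normalized Lebesgue measure on the circle, and $\|f\|^2=\sum_n|f_n|^2=\int|f|^2d\mu$. Fix $M\ge2$, $B\ge1$ and $\beta\ge0$.

**Definition 1** *For $\tau\geq2$, the class $\mathcal M_\tau$ consists of the mixtures with the following properties.*

*(i) The sources are real, strictly stationary, mutually independent, centered, white and of unit variance, with finite eighth moments. For $3\le q\le8$,*
$$|\mathrm{cum}(s_k(n_1),\dots,s_k(n_q))|\le Be^{-d/\tau},\qquad d=\max_j n_j-\min_j n_j .$$

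*(ii) For each $k$, $\lambda_k:=\sup_{\|f\|=1}|\mathrm{cum}_4([f]s_k(n))|\ge1/B$, where $f$ ranges over real filters.*

*(iii) The $M\times M$ filter $H$ has real coefficients, $H(\omega)$ is unitary for every $\omega$, and*
$$\sum_n(1+|n|)\,e^{\beta|n|/\tau}|H_n|\le\tau^3 .$$

Item (ii) is a uniform version of the non-Gaussianity assumption of [1]. We do not require the supremum to be attained. Item (iii) describes prewhitened observations. It is a mild condition when $\beta=0$, and it imposes exponential decay when $\beta>0$.

The contribution of source $l$ is $[\Pi_l]y$, where $\Pi_l(\omega)=h_l(\omega)h_l(\omega)^*$. We call such a projector *admissible* when $h_l$ is a column of a filter satisfying (iii).

A *separator* is any measurable rule that turns $y(1),\dots,y(P)$ into an $M\times M$ filter $\hat\Pi$, or into $M$ such filters. Since $y$ is white and each contribution has unit power, $\|\hat\Pi-\Pi_l\|^2$ is the relative mean square error on a fresh record. The minimax risks for one contribution and for all contributions are
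$$\mathcal R_1=\inf_{\hat\Pi}\sup_{\mathcal M_\tau}\mathbb E\min_l\|\hat\Pi-\Pi_l\|^2,\qquad
\mathcal R_M=\inf_{(\hat\Pi_l)}\sup_{\mathcal M_\tau}\mathbb E\min_\sigma\max_l\|\hat\Pi_l-\Pi_{\sigma(l)}\|^2,$$
where $\sigma$ ranges over permutations. We have $\mathcal R_M\ge\mathcal R_1$, with equality for $M=2$ because $\Pi_2=I-\Pi_1$. The guess $\hat\Pi=I/M$, which ignores the data, has error $1-1/M$.

**Theorem 1** *Let $\alpha_*=\dfrac{\pi^2}{2(1+\beta)}$, and suppose that*
$$\tau\to\infty,\qquad \frac{\log\log P}{\tau}\to\alpha\in(0,\infty).\tag{1}$$
*Then*
$$\mathcal R_1\longrightarrow\Big(1-\frac1M\Big)\Big(1-\frac{\alpha}{\alpha_*}\Big)_+ .\tag{2}$$
*Moreover, $\mathcal R_M\to0$ if $\alpha>\alpha_*$, and $\liminf\mathcal R_M>0$ if $\alpha<\alpha_*$.*

The risks are nonincreasing in $P$. Hence, if $\log\log P=o(\tau)$, no separator asymptotically improves on $I/M$ in the worst case.

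Below, $\tau^{O(1)}$ denotes a quantity bounded by $\tau^C$, with $C$ depending only on fixed parameters. All estimates are uniform over $\mathcal M_\tau$.

## 3. A LOWER BOUND FOR ALL SEPARATORS

**Theorem 2** *Under (1), $\liminf\mathcal R_1$ is at least the right side of (2).*

**Proof.** We may assume $\alpha<\alpha_*$. Choose $x>2\alpha/\pi$ and $\beta'>\beta$ such that $x'=(1+\beta')x<\pi$. Put
$$\Phi(u)=\exp\big(-u^2-\cosh(\pi u/2)\big),\qquad \varepsilon=\exp\big(-\cosh(\pi\tau x/2)\big).$$
By (1), $P\varepsilon^2\to0$. Since $\mathrm{Re}\cosh(\pi(u+it)/2)\ge0$ for $|t|\le1$, we have, for real $u$ and $t$,
$$|\Phi(u+it)|\le e^{1-u^2}\quad(|t|\le1),\qquad 0<\Phi(u)\le\varepsilon e^{-u^2}\quad(|u|\ge\tau x).\tag{3}$$

*The sources.* Let $a(\omega)=\sum_{k\in\mathbb Z}\Phi(\tau(\omega+2\pi k))$. Then $0<a\le1/2$ everywhere, and $a\le2\varepsilon$ for $x\le|\omega|\le\pi$. Its coefficients are $a_n=(2\pi)^{-1}\int_{\mathbb R}\Phi(\tau\omega)e^{in\omega}d\omega$. Moving the contour to $\mathrm{Im}\,\omega=\pm1/\tau$ gives
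$$|a_n|\le\tau^{-1}e^{-|n|/\tau}.$$
Define
$$s_k=[a]\xi_k+\big[\sqrt{1-a^2}\,\big]\gamma_k ,$$
where all the variables $\xi_k(n)$ and $\gamma_k(n)$ are independent. The $\gamma_k(n)$ are standard Gaussian. Each $\xi_k(n)$ equals $\pm p^{-1/2}$ with probability $p/2$ each, and $0$ otherwise. Here $1/p=C_0\tau$, with $C_0$ an absolute constant chosen below.

These sources are white with unit variance. For $3\le q\le 8$ and $n_1\le\dots\le n_q$, the cumulant in (i) equals $\mathrm{cum}_q(\xi)\sum_t\prod_ja_{n_j-t}$. Its modulus is at most
$$O(\tau^{q/2-1})\,\tau^{-q}e^{-d/\tau}\sum_te^{-|n_2-t|/\tau}=O(\tau^{-q/2})\,e^{-d/\tau}.$$
So (i) holds for large $\tau$.

To check (ii), take $f(\omega)=\sqrt{\pi\tau}\,1_{\{|\omega|\le1/\tau\}}$, which has norm one. For $|n|\le\tau$ we have $(fa)_n\ge\Phi(1)\cos(1)/\sqrt{\pi\tau}$. Therefore
$$\mathrm{cum}_4([f]s_k)=(C_0\tau-3)\sum_n(fa)_n^4\ge1$$
when $C_0$ is large enough.

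*The channels.* Let $U$ be the cyclic shift matrix, with one sign changed if necessary so that $\det U=1$. Write $U=e^\Omega$ with $\Omega$ real and skew-symmetric. Divide $(x',\pi]$ into $m$ equal intervals $I_1,\dots,I_m$. For $j\in\{0,\dots,M-1\}^m$, let $\chi_j$ be the even $2\pi$-periodic function equal to $0$ on $[0,x']$ and to $j_i$ on $I_i$. With $Z=\int_{\mathbb R}\Phi$, put
$$\theta_j(\omega)=\frac{\tau}{\beta'Z}\int_{\mathbb R}\chi_j(t)\,\Phi\Big(\frac{\tau(\omega-t)}{\beta'}\Big)dt,\qquad H^j(\omega)=e^{\theta_j(\omega)\Omega}.$$
On the real line $H^j$ is orthogonal and even, so its coefficients are real. By (3), it is holomorphic and bounded by a constant $C(M)$ for $|\mathrm{Im}\,\omega|<\beta'/\tau$. Thus $|H^j_n|\le C(M)e^{-\beta'|n|/\tau}$. The sum in (iii) is therefore $O(\tau^2)$, and (iii) holds for large $\tau$.

*The observations.* For $|\omega|\le x$, the function $\chi_j$ vanishes within distance $\beta'x$ of $\omega$, so (3) gives $\theta_j(\omega)=O(\varepsilon)$. At all other frequencies $a\le2\varepsilon$. Hence
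$$\|(H^j-I)a\|=O(\varepsilon).$$
Let $\mathbb P_j$ be the law of the sample under $H^j$, and let $\mathbb P_0$ be its law under $H=I$.

Given $\xi$, the process $y$ is Gaussian with mean $[H^ja]\xi$. Its spectral density is $(1-a^2)I\succeq\frac34I$, whatever $j$ is. Convexity of the Kullback–Leibler divergence and the formula for Gaussian vectors give
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le\tfrac23P\,\|(H^j-I)a\|^2\to0.\tag{4}$$
By Pinsker's inequality, the total variation distances tend to zero.

*The risk.* We may assume $|\hat\Pi(\omega)|\le1$, since projecting on this ball does not increase the error. The error is then at most $4$. By (4), we may compute all expectations under $\mathbb P_0$ at a cost $o(1)$. Under $\mathbb P_0$, the law of $\hat\Pi$ does not depend on $j$.

Let $\Delta_k=e_ke_k^T$, with indices modulo $M$. As $\tau\to\infty$, $\theta_j\to\chi_j$ almost everywhere. So projector $l$ of $H^j$ converges in $L^2$ to $\Delta_{l+j_i}$ on $I_i\cup-I_i$. Up to $o(1)$, the error is thus at least $\min_lX_l$, where
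$$X_l=\sum_{i=1}^m\int_{I_i\cup-I_i}|\hat\Pi-\Delta_{l+j_i}|^2d\mu .$$
Fix $\hat\Pi$ and draw $j$ uniformly. For every matrix $A$,
$$\frac1M\sum_k|A-\Delta_k|^2=|A-I/M|^2+1-\frac1M .$$
So $X_l$ has mean at least $(1-1/M)(1-x'/\pi)$. It is a sum of $m$ independent terms in $[0,4/m]$, so its variance is at most $4/m$. It follows that
$$\liminf\mathcal R_1\ge\Big(1-\frac1M\Big)\Big(1-\frac{x'}\pi\Big)-2\sqrt{M/m}.$$
Finally let $m\to\infty$, $x\downarrow2\alpha/\pi$ and $\beta'\downarrow\beta$. ■

The sources in this proof have a filtered version with kurtosis at least one, but they are nearly Gaussian outside a narrow band. The next section shows that this does not hinder extraction.

## 4. EXTRACTION BY THE KURTOSIS CONTRAST

For a real $1\times M$ filter $g$, put $Q(g)=\mathrm{cum}_4([g]y(n))$. When $\|g\|=1$, the contrast of [1] is $Q(g)^2$. Let $L=\lfloor P^{1/8}\rfloor$, and let $\mathcal G$ be the set of unit norm filters $g$ supported in $[-L,L]$. Let $\hat g$ maximize $|\hat Q|$ over $\mathcal G$, where
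$$\hat Q(g)=\frac1{P-2L}\sum_{n=L+1}^{P-L}([g]y(n))^4-3 .$$
Since $y$ is white, the least squares estimate of $y$ from $[\hat g]y$ is $[\Pi_{\hat g}]y$, with $\Pi_{\hat g}=\hat g^*\hat g/|\hat g|^2$. This is the contribution estimated by the first deflation step. For any rank one orthogonal projector $\Pi$ we have, at almost every frequency,
$$|\Pi_{\hat g}-\Pi|=\sqrt2\,|\hat g(I-\Pi)|/|\hat g|.\tag{5}$$

**Theorem 3** *There is a constant $C=C(M,B)$ such that the following holds for every mixture in $\mathcal M_\tau$ and every $P\ge\tau^C$. With probability at least $1-\tau^CP^{-1/4}$, there is an index $l$ for which the power of the other sources in $[\hat g]y$ satisfies*
$$\|\hat g(I-\Pi_l)\|^2\le\tau^CP^{-1/8}.$$
*If the sources are linear processes, then also $\|\Pi_{\hat g}-\Pi_l\|^2\le\tau^CP^{-1/8}$.*

We first introduce some notation and a lemma. For $\mathbf i\in\mathbb Z^3$, let $d(\mathbf i)$ be the diameter of $\{0,i_1,i_2,i_3\}$, and put
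$$\kappa_k(\mathbf i)=\mathrm{cum}(s_k(0),s_k(-i_1),s_k(-i_2),s_k(-i_3)),\qquad S=\max_k\sum_{\mathbf i}(1+d(\mathbf i))|\kappa_k(\mathbf i)|=\tau^{O(1)}.$$
Then
$$K_k(f):=\mathrm{cum}_4([f]s_k(n))=\sum_{\mathbf i}\kappa_k(\mathbf i)\sum_nf_nf_{n+i_1}f_{n+i_2}f_{n+i_3},\qquad Q(g)=\sum_kK_k(gh_k).$$
We use the same letters for the associated symmetric four-linear forms. By Hölder's inequality and the unitarity of $H$, these forms have norm at most $S$.

**Lemma 1** *Let $\|f\|=1$, and let $D\ge1$ be an integer with $|K_k(f)|>S/D$. Some restriction $f'$ of $f$ to $D$ consecutive indices satisfies*
$$\min\big\{\lambda_k\|f'\|^2,\ |K_k(f'/\|f'\|)|\big\}\ge|K_k(f)|-S/D .$$

**Proof.** Cut $\mathbb Z$ into blocks of length $D$ with a uniform random offset, and let $f^b$ be the restrictions of $f$ to the blocks. A quadruple of diameter $d$ is split with probability at most $d/D$. So, for some offset,
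$$\sum_b|K_k(f^b)|\ge|K_k(f)|-S/D.$$
Since $\sum_b\|f^b\|^2=1$, some nonzero block $f'$ has $|K_k(f')|/\|f'\|^2\ge|K_k(f)|-S/D$. Both quantities in the statement are at least this ratio. ■

**Proof of Theorem 3.** By (i) and (iii), the absolute sum over all lags of any joint cumulant of $y$ of order at most eight is $\tau^{O(1)}$. The covariance of two products of four coordinates of $y$ is a sum of products of cumulants, each product having a factor that links the two groups. This covariance therefore has absolute sum $\tau^{O(1)}$ over the relative shift of the groups.

Consequently, each empirical fourth moment of $(y(n-L),\dots,y(n+L))$ has variance $\tau^{O(1)}/P$. There are $O(P^{1/2})$ such moments. By the Cauchy–Schwarz and Markov inequalities, the event
$$\mathcal E=\Big\{\sup_{\mathcal G}|\hat Q-Q|\le P^{-1/8}\Big\}$$
has probability at least $1-\tau^{O(1)}P^{-1/4}$.

Let $\lambda=\max_k\lambda_k$, attained at $k$. Lemma 1 with $D=\lfloor L/2\rfloor$ gives, after a shift, a unit filter $f$ supported in $[0,D)$ with $|K_k(f)|\ge\lambda-2S/D$. We have $Q(fh_k^*)=K_k(f)$. By (iii), truncating $h_k$ to $|n|\le L/2$ changes $fh_k^*$ by at most $2\tau^3/L$ in norm. Hence $\sup_{\mathcal G}|Q|\ge\lambda-\tau^{O(1)}/L$. On $\mathcal E$ it follows that
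$$|Q(\hat g)|\ge\lambda-\delta,\qquad\delta=\tau^{O(1)}P^{-1/8}.$$
For $P\ge\tau^C$ with $C$ large, $B\delta\le1/2$.

Put $f^k=\hat gh_k$. Then $\sum_k\|f^k\|^2=1$ and $|Q(\hat g)|\le\lambda\sum_k\|f^k\|^4$. So some $l$ has $\|f^l\|^2\ge1-\delta/\lambda$. The other sources contribute at most $\delta^2/\lambda\le\delta$ to $|Q(\hat g)|$. With $\varphi=f^l/\|f^l\|$, we obtain
$$\|\hat g(I-\Pi_l)\|^2\le B\delta,\qquad\|\hat g-\varphi h_l^*\|^2\le2B\delta,\qquad|K_l(\varphi)|\ge\lambda_l-2\delta.\tag{6}$$
This proves the first assertion.

Now suppose that $s_l=[b]w$ with $w$ i.i.d. of unit variance. Whiteness gives $|b(\omega)|=1$ almost everywhere, and $|K_l(\varphi)|=\lambda_l\sum_n(\varphi b)_n^4$. By (6), some coefficient satisfies $(\varphi b)_n^2\ge1-2B\delta$. Thus $\||\varphi|-1\|^2\le4B\delta$, and $\mu\{|\hat g|<1/2\}=O(B\delta)$. By (5),
$$\|\Pi_{\hat g}-\Pi_l\|^2\le2\mu\{|\hat g|<1/2\}+8B\delta=O(B\delta).\qquad ■$$

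## 5. OPTIMALITY OF THE DEFLATION STEP AND MATCHING UPPER BOUNDS

Throughout this section (1) holds, so that $\exp(\tau^{O(1)})=P^{o(1)}$. Put
$$\rho=P^{-1/36},\qquad\hat E=\{\omega:|\hat g(\omega)|\ge\rho\}.$$

**Theorem 4** *Let $\beta=0$. The separator equal to $\Pi_{\hat g}$ on $\hat E$ and to $I/M$ elsewhere attains the limit (2). If $\alpha>\pi^2/2$, the worst-case risk of $\Pi_{\hat g}$ itself tends to zero.*

We need three lemmas, valid for all $\beta\geq0$. The first is a form of the classical two-constants estimate.

**Lemma 2** *Let $F$ be holomorphic with $|F|\le1$ for $|\mathrm{Im}\,\omega|<b$, and let $A>0$. Suppose that $|F|\le e^{-A}$ on a compact set $E\subset[\omega_0-r,\omega_0+r]\subset\mathbb R$ of Lebesgue measure $|E|$. Then*
$$\log\frac1{|F(\omega_0)|}\ge\frac{2A|E|}{\pi b}\,e^{-\pi r/(2b)}.$$

**Proof.** For real arguments, the Green function of the strip is
$$G(\omega,t)=\log\coth\frac{\pi|\omega-t|}{4b}\ge2e^{-\pi|\omega-t|/(2b)}.$$
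The potential $u=\int_EG(\cdot,t)\,dt$ is continuous and is harmonic off $E$. It tends to zero at the boundary and at infinity. On $E$ it is at most $\int_{\mathbb R}G(0,t)\,dt=\pi b$. The maximum principle gives $\log|F|+Au/(\pi b)\le0$ in the strip. Evaluate this at $\omega_0$. ■

Fix $x$ and $\eta>0$ such that
$$0<x\le\frac{\pi}{1+\beta},\qquad x<\frac{2\alpha(1-2\eta)}\pi,$$
and put $\nu=(1-\eta)/\tau$. We call a scalar filter $v$ *localized* if $\|v\|\ge\tau^{-O(1)}$ and $|v_n|\le\exp(\tau^{O(1)})e^{-\nu|n|}$. For an arc $J$ of length $2x$, we write $J^+$ for the concentric arc of length $2(1+\beta)x$.

**Lemma 3** *Fix $c>0$.*

*(a) If $v$ is localized, there is an arc $J$ of length $2x$ with $\mu\{\omega\in J:|v|\le P^{-c}\}=o(1)$.*

*(b) Let $\Pi,\Pi'$ be admissible, and let $J$ be an arc of length $2x$. If $\mu\{\omega\in J:|\Pi-\Pi'|>P^{-c}\}=o(1)$, then $\|(\Pi-\Pi')1_{J^+}\|=o(1)$.*

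**Proof.** (a) In the strip of half-width $b=(1-2\eta)/\tau$, the function $v$ is bounded by some $V=\exp(\tau^{O(1)})\geq1$. Center $J$ at a point where $|v|\ge\|v\|$, and let $E$ be the set in the statement. Lemma 2, applied to $v/V$ with $A=c\log P$, gives
$$|E|\le\tau^{O(1)}\,e^{\pi x/(2b)}/\log P .$$
This tends to zero by the choice of $x$ and $\eta$.

(b) The case $\beta=0$ is immediate, since $|\Pi-\Pi'|\le\sqrt2$. Let $\beta>0$. By (iii), the entries of $\Pi(\omega)=h(\omega)h(-\omega)^T$, and those of $\Pi'$, are holomorphic and bounded by $\tau^6$ for $|\mathrm{Im}\,\omega|<\beta/\tau$.

Choose $0<\zeta<x$ with $x+\zeta/\beta<2\alpha/\pi$. The interval of radius $\beta x+\zeta$ about any $\omega_0\in J^+$ meets $J$ in length at least $\zeta$. For large $\tau$, it therefore contains a compact set of measure at least $\zeta/2$ on which $|\Pi-\Pi'|\le P^{-c}$. Apply Lemma 2 to each entry of $(\Pi-\Pi')/(2\tau^6)$. The resulting lower bound is
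$$\frac{c\zeta\tau}{\pi\beta}\,e^{-\pi\tau(x+\zeta/\beta)/2}\log P,$$
which grows exponentially in $\tau$. So $\Pi-\Pi'\to0$ uniformly on $J^+$. ■

**Lemma 4** *On $\mathcal E$, for large $\tau$, there are an integer $n_0$ and a localized filter $v$ such that $\|\hat g-e^{-in_0\omega}vh_l^*\|\le\rho^2$.*

**Proof.** We use the filter $\varphi$ of (6). Let $\sigma$ be the sign of $K_l(\varphi)$. The quartic form $\Psi(f)=\lambda_l\|f\|^4-\sigma K_l(f)$ is nonnegative, and $\Psi(\varphi)\le2\delta$. Its second derivative is $O(S)$ on the ball of radius two. A step of length $\sqrt\delta$ against the gradient therefore shows that $\|\nabla\Psi(\varphi)\|\le\tau^{O(1)}\sqrt\delta$. Writing out the gradient,
$$\varphi_n=\frac{\sigma}{\lambda_l}\sum_{\mathbf i}\kappa_l(\mathbf i)\,\varphi_{n+i_1}\varphi_{n+i_2}\varphi_{n+i_3}+e_n,\qquad\|e\|\le\varepsilon_1:=P^{-1/17}.\tag{7}$$

Put
$$W=B\sum_{\mathbf i}|\kappa_l(\mathbf i)|e^{\nu d(\mathbf i)},\qquad D=\lceil4BWS\rceil.$$
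Both are $\tau^{O(1)}$, and $W\ge B\lambda_l\ge1$. By Lemma 1, some block of length $D$ carries energy at least $1-B(2\delta+S/D)\ge1-1/(2W)$. Shift $\varphi$ so that this block is $[0,D)$. This shift accounts for $n_0$.

For $R\in\mathbb Z$, let $T(R)=(\sum_{|n|>R}\varphi_n^2)^{1/2}$. Then $T\le1$, and $T(R)^2\le1/(2W)$ for $R\ge D$. From (7),
$$T(R)\le\varepsilon_1+B\sum_{\mathbf i}|\kappa_l(\mathbf i)|\,T(R-d(\mathbf i))^3.\tag{8}$$
Let $u(R)=e^{-\nu R}+\varepsilon_1$ and $X=\sup_RT(R)/u(R)$, which is finite. Considering $R\ge D$ and $R<D$ separately gives
$$T(R)^3\le\Big(\frac X{2W}+e^{\nu D}\Big)u(R).$$
Also $u(R-d)\le e^{\nu d}u(R)$. Substituting in (8) yields $X\le1+X/2+We^{\nu D}$. Hence $X\le\exp(\tau^{O(1)})$.

Let $v$ be the restriction of $\varphi$ to $|n|\le\lceil\nu^{-1}\log(1/\varepsilon_1)\rceil$. Then
$$\|\varphi-v\|\le2X\varepsilon_1=P^{-1/17+o(1)},\qquad |v_n|\le2Xe^{-\nu(|n|-1)},$$
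where the second bound follows from $|\varphi_n|\le T(|n|-1)$. So $v$ is localized. Since $\rho^2=P^{-1/18}$, the claim follows from (6). ■

**Proof of Theorem 4.** The errors are bounded and $\mathbb P(\mathcal E)\to1$, so we work on $\mathcal E$. By Lemma 4 and Chebyshev's inequality, $|\hat g|\ge|v|-\rho$ outside a set of measure $\rho^2$. Lemma 3(a) with $c=1/40$ then gives an arc $J$ of length $2x$ such that
$$\mu(J\setminus\hat E)=o(1).\tag{9}$$
Lemma 4 also gives $\|\hat g(I-\Pi_l)\|\le\rho^2$. By (5),
$$\|(\Pi_{\hat g}-\Pi_l)1_{\hat E}\|\le\sqrt2\,\rho.\tag{10}$$
Outside $\hat E$, the squared error is $|I/M-\Pi_l|^2=1-1/M$. The total error is thus at most $(1-1/M)(1-x/\pi)+o(1)$. Let $x\uparrow\min(2\alpha/\pi,\pi)$ and compare with Theorem 2.

If $\alpha>\pi^2/2$, take $x=\pi$. Then $\mu(\hat E)\to1$, which proves the last assertion. ■

This shows that, for $\beta=0$, no other contrast or algorithm has a smaller limiting worst-case risk. For $\beta>0$, the estimate can in addition be continued analytically.

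**Proof of Theorem 1.** The lower bounds follow from Theorem 2, and Theorem 4 gives (2) for $\beta=0$. In the two constructions below we work on $\mathcal E$, and we output $I/M$ whenever a required choice is impossible.

*One contribution, $\beta>0$.* Relations (9) and (10) remain valid. Fix a countable family of admissible projectors that is dense among them in the uniform norm. Let $\tilde\Pi$ be its first member with $\|\hat g(I-\tilde\Pi)\|\le2\rho^2$. Such a member exists on $\mathcal E$. By (5) and (10),
$$\|(\tilde\Pi-\Pi_l)1_{\hat E}\|\le3\sqrt2\,\rho.$$
Let $\hat J$ be an arc of length $2x$ that maximizes $\mu(\hat J\cap\hat E)$. By (9) and Chebyshev's inequality, $|\tilde\Pi-\Pi_l|\le\sqrt\rho$ on $\hat J$ outside a set of measure $o(1)$.

Output $\tilde\Pi$ on $\hat J^+$ and $I/M$ elsewhere. By Lemma 3(b), the error is
$$\Big(1-\frac1M\Big)\Big(1-\frac{(1+\beta)x}{\pi}\Big)+o(1).$$
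Letting $x\uparrow\min(2\alpha/\pi,\pi/(1+\beta))$ proves (2). A separator can always be made real, without increasing its error, by taking real parts of its coefficients.

*All contributions, $\alpha>\alpha_*$.* Take $x=\pi/(1+\beta)$, so that $J^+$ is the whole circle. Select a mixture in $\mathcal M_\tau$ whose form $Q'$ satisfies $\sup_{\mathcal G}|Q'-\hat Q|\le2P^{-1/8}$, and output its projectors $\Pi'_l=h_l'h_l'^*$. The restrictions of the forms $Q'$ to $\mathcal G$ lie in a finite dimensional space, so the selection can be made from a fixed countable family. By polarization, the four-linear form $Q-Q'$ has norm $O(P^{-1/8})$ on filters supported in $[-L,L]$.

Fix a true source $k$. By Lemma 1, there is a unit filter $f$ supported in $[0,D)$, with $D=\tau^{O(1)}$, such that $|K_k(f)|\ge1/(2B)$. Put $g=fh_k^*$ and $g_l=g\Pi_l'$. Since $\sum_lg_l=g$, some $l$ satisfies
$$|Q(g,g,g,g_l)|\ge\frac1{2BM}.$$
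Put $\tilde f=g_lh_k$ and
$$v_n=\sum_{\mathbf i}\kappa_k(\mathbf i)\,f_{n+i_1}f_{n+i_2}\tilde f_{n+i_3}.$$
Because $gh_{k'}=0$ for $k'\ne k$, every real $1\times M$ filter $w$ satisfies
$$Q(w,g,g,g_l)=\langle w,vh_k^*\rangle.\tag{11}$$
Taking $w=g$ gives $\|v\|\ge1/(2BM)$. Only terms with $d(\mathbf i)\ge|n|-D$ contribute to $v_n$, and the coefficients of $f$ and $\tilde f$ are bounded by one. So $v$ is localized.

Now take $w=vh_k^*(I-\Pi_l')$. By (11), $Q(w,g,g,g_l)=\|w\|^2$. On the other hand, $Q'(w,g,g,g_l)=0$, because $wh_l'=0$ and $g_lh'_{l'}=0$ for $l'\ne l$.

For each of $w$, $g$ and $g_l$, the sum of the norms of the coefficients, weighted by $1+|n|$, is at most $\exp(\tau^{O(1)})$. Truncation to $[-L,L]$ therefore changes each of them by at most $P^{-1/8+o(1)}$ in norm. Comparing $Q$ and $Q'$ on the truncated filters gives
$$\tfrac12\|v(\Pi_k-\Pi_l')\|^2=\|w\|^2\le P^{-1/8+o(1)}.$$
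By Chebyshev's inequality, $|v|\,|\Pi_k-\Pi'_l|\le P^{-1/20}$ outside a set of measure $o(1)$. Parts (a) and (b) of Lemma 3, with $c=1/40$, now give $\|\Pi_k-\Pi_l'\|=o(1)$.

Distinct true projectors are at distance $\sqrt2$. So the map $k\mapsto l$ is a permutation for large $\tau$, and $\mathcal R_M\to0$. ■

## 6. A NUMERICAL EXAMPLE

The obstruction already appears with a short memory. In section 3, take $M=2$, $\tau=5$, $\beta'=1$, $x=\pi/4$, $m=1$ and $j=1$. Let $H(\omega)$ be the rotation through the angle $\pi\theta_j(\omega)/2$. The higher order source cumulants and the channel coefficients then decay like $e^{-d/5}$ in the lag $d$.

Bound (4) uses only the mean and variance of $\xi$. We may therefore take $p$ as small as we like, which makes the source kurtosis arbitrarily large.

Here $\cosh(5\pi^2/8)>238.7$, so $\varepsilon^2<10^{-207}$. For $|\omega|\le\pi/4$, (3) and $Z\ge\Phi(1/2)>0.2$ give $\theta_j\le\varepsilon$. At the other frequencies, $a\le2\varepsilon$ and $|H-I|\le2$. Hence $\|(H-I)a\|\le4\varepsilon$. By (4) and Pinsker's inequality, the laws of $P=10^{200}$ samples under $H$ and under $I$ are within $10^{-3}$ in total variation.

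The two mixtures nevertheless have very different contributions. Since $\theta_j(\pi-\omega)=1-\theta_j(\omega)$, each projector of $H$ is at squared distance exactly $1$ from each projector of $I$. For any output $\hat\Pi$, the errors under the two mixtures therefore sum to at least $1/2$. Every separator thus has expected error above $0.249$ on one of them, even with $10^{200}$ samples. For comparison, the simulation in [1] reaches separation rates near $0.003$ on its particular mixture with $10^4$ samples.

## 7. CONCLUSION

We have determined the statistical cost of extending deflation from linear processes to general sources, for the paraunitary class of Definition 1. The cost of extraction remains polynomial in the memory $\tau$. The threshold for recovering the contributions is $\exp(e^{\alpha_*\tau})$ samples, with $\alpha_*=\pi^2/(2(1+\beta))$. For $\beta=0$, a thresholded deflation step is asymptotically minimax for one contribution, which is the whole problem when $M=2$.

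These are worst-case statements about separators that output linear filters. The upper bounds use exact optimization, and we make no claim about computation time. For $M\ge3$, our recovery of all contributions uses cumulant matching instead of repeated subtraction, and the exact limit of $\mathcal R_M$ for $\alpha\le\alpha_*$ remains open.
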